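# How Many Epochs Does Private Convex Learning Need in an Arbitrary Order? Near-Tight Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private empirical risk minimization for convex Lipschitz losses on $\mathbb R^p$, when an adversary orders the $n$ records in each of $E$ epochs and each visit to a record yields one subgradient. Let $\mu=\sqrt p/(n\sqrt\rho)$, the optimal excess risk under $\rho$-zero-concentrated differential privacy for $\rho\le p/8$ and $\mu\le1$.

DP-FTRL is private for every order. We show that its worst-case risk is $\Omega(1/\sqrt E)$ for any data-independent noise, given a fixed regularizer, moderate momentum, fixed output weights and at least nine rounds per epoch. We then construct an algorithm with expected risk $O(\mu+\ln(2E)/E)$ for every order. It keeps one public vector per record, releases all its query points, and uses neither amplification nor convexity for privacy. When $p\gtrsim E^2\ln(nE)$, every private algorithm has risk $\Omega(\mu+1/E)$.

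In high dimension, the number of epochs needed for the optimal risk is therefore $1/\mu$ up to a logarithm. At constant $\varepsilon$ this matches the standard cost of amplified DP-SGD, up to the same logarithm.

## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [2, 3] owes its efficiency to secret random batches. In federated learning the server cannot draw such batches, because clients arrive when they are available. Kairouz et al. [1] asked whether an algorithm that accepts an arbitrary access order can compete with DP-SGD on privacy, utility and computation together. They proposed DP-FTRL, which replaces amplification by correlated noise.

**The order also affects utility:** The privacy and regret theorems of [1] hold for every order. Their guarantee for a single trained model, however, uses online-to-batch conversion and needs i.i.d. arrivals. If the records are sorted by label or time zone, a learner can have low regret by following the current group, without ever holding a model that is good for everyone.

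One can avoid the problem by taking a single full-batch step per epoch. This reaches the optimal risk $\mu$ in about $1/\mu^2$ epochs, whereas amplified DP-SGD needs about $1/\mu$ epochs at constant $\varepsilon$. This leads to our question: *how many epochs does private learning need if both privacy and utility must hold for every order?*

For convex losses in high dimension, the answer is $1/\mu$ up to one logarithm. So the worst-case cost of DP-FTRL can be improved quadratically, and no further.

Section 2 lists the tools we use, and Appendix A discusses other related work.

### 1.1 Problem Formulation

The data set is $D=[d_1,\dots,d_n]$, with $n\ge2$. Each loss $\ell(\cdot;d)$ is convex and $1$-Lipschitz on $\mathbb R^p$, and need not be smooth. The constraint set $\mathcal C$ is a nonempty closed convex subset of the unit ball. For Lipschitz constant $L$ and radius $R$, all risks scale by $LR$. Norms are Euclidean, and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$.

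**Excess risk:** Let $F(\theta)=\frac1n\sum_i\ell(\theta;d_i)$. The risk of an algorithm with output $\hat\theta\in\mathcal C$ is
$$\mathbb E\,F(\hat\theta)-\min_{\theta\in\mathcal C}F(\theta).$$

**Data access:** The algorithm chooses a batch size $q$. An epoch has $M=n/q$ rounds, and there are $T=ME$ rounds in total. In epoch $e$, a *scheduler* presents batches $B_{e,1},\dots,B_{e,M}$ of size $q$ that partition $[n]$. For each record in the current batch, the algorithm picks a point of $\mathbb R^p$ and receives one subgradient there. The scheduler may know the data, and can be of three kinds.

- A *fixed* scheduler repeats one order in every epoch.
- An *adaptive* scheduler picks each batch after seeing the releases of all earlier rounds.
- A *fully adaptive* scheduler also sees the model released for the current round, like the regret adversary of [1].

**Privacy:** As in [1], neighboring data sets differ by replacing one record with a null record $\bot$, whose loss is zero. An algorithm is $\rho$-zCDP [5] if, for all neighbors and all $\alpha>1$, its two transcripts have Rényi divergence of order $\alpha$ at most $\alpha\rho$, in both directions. The scheduler follows the same strategy in the two runs, and the schedule is public. Throughout,
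$$\mu=\frac{\sqrt p}{n\sqrt\rho}.$$
For $\varepsilon\le2\ln(1/\delta)$, the choice $\rho=\varepsilon^2/(8\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP. Then $\mu=\sqrt{8p\ln(1/\delta)}/(\varepsilon n)$.

### 1.2 Our Contributions

**Table 1.** Cost of the optimal risk, for $\rho\le p/8$ and $\mu\le1$. The first row assumes $\varepsilon\le1$ and uses $(\varepsilon,\delta)$-DP.

| Method | Order | Risk | Epochs for risk $O(\mu)$ |
|---|---|---|---|
| Amplified DP-SGD [4] | secret, random | $O(\mu+1/\sqrt T)$ | $O(\sqrt\varepsilon/\mu)$ |
| Full-batch noisy gradient descent | arbitrary | $O(\mu+1/\sqrt E)$ | $O(1/\mu^2)$ |
| Accelerated smoothing [11, 12], full batches | arbitrary | $O(\mu+p^{1/4}/E)$ | $O(p^{1/4}/\mu)$ |
| DP-FTRL, as in **Theorem 5.1** | worst fixed | $\Omega(1/\sqrt E)$ | $\Omega(1/\mu^2)$ |
| Algorithm 1, **Corollary 4.2** | adaptive | $O(\mu+\ln(2E)/E)$ | $O(\ln(2/\mu)/\mu)$ |
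| Any private method, high dimension, **Corollary 5.3** | worst fixed | $\Omega(\mu+1/E)$ | $\Omega(1/\mu)$ |

**An algorithm for every order:** Our main result is Algorithm 1, whose risk against adaptive schedulers is
$$O\left(\mu+\frac1E+\sqrt{\frac{\mu\ln(2E)}{E}}\right)$$
whenever $\rho\le p$. The same bound holds against fully adaptive schedulers if $p\ge32E^2\ln E$.

To our knowledge, the two full-batch rows of Table 1 were the best guarantees in this access model. For example, take $\rho=1$ and $p=n^{4/3}$. Both rows then need $n^{2/3}$ epochs for the optimal risk. Algorithm 1 needs $O(n^{1/3}\ln n)$, and $\Omega(n^{1/3})$ are necessary.

**A limit of DP-FTRL:** A better noise mechanism cannot give this improvement. Under the conditions of Theorem 5.1, DP-FTRL and its momentum variant have risk $\Omega(1/\sqrt E)$ on a one-dimensional example, whatever the law of the noise.

**A limit of every algorithm:** We prove a lower bound of $\Omega(1/E)$ in dimension $O(E^2\ln(nE))$. The rate $1/E$ is due to earlier work [7, 8, 9], and our contribution here is the dimension. Eichner et al. [9] use dimension $\tilde O(E^5n^2)$, where privacy alone forces constant risk for $\rho\le1$. The construction of Woodworth and Srebro [8] uses dimension about $E^3$. Reducing this to $E^2$ makes our epoch count tight, up to the logarithm, for all $p\gtrsim\varepsilon n$ (Section 5.2).

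## 2 Background

**Gaussian mechanism:** Adding $\mathcal N(0,s^2I)$ to a query of $\ell_2$-sensitivity $b$ is $b^2/(2s^2)$-zCDP. These costs add under adaptive composition. A $\rho$-zCDP algorithm is $k^2\rho$-zCDP for groups of $k$ records, and is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [5, 6].

**Concentration:** If $\Phi$ is $G$-Lipschitz and $\xi\sim\mathcal N(0,s^2I)$, then $\Phi(\xi)-\mathbb E\Phi(\xi)$ is sub-Gaussian with variance proxy $G^2s^2$. The maximum of $M$ such variables, independent or not, has mean at most $Gs\sqrt{2\ln M}$. For $v$ uniform on the unit sphere of $\mathbb R^k$ and fixed $x$, we have $\Pr[|\langle v,x\rangle|>s\|x\|]\le2e^{-ks^2/2}$.

**Tree aggregation [13, 14]:** Suppose $w_1$ is public and we want to release $w_1,\dots,w_M$. Let $h=\lceil\log_2M\rceil$. For each dyadic interval contained in $[M-1]$, release the sum of the increments $w_{m+1}-w_m$ over that interval, plus $\mathcal N(0,h\sigma^2I)$.

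Each increment lies in at most $h$ intervals. Changing one increment by a vector of norm $b$ therefore costs at most $b^2/(2\sigma^2)$ in zCDP. Each prefix is a disjoint union of at most $h$ intervals, which gives an estimate of $w_m$ with variance at most $h^2\sigma^2$ per coordinate. We add independent noise to make this variance exact. The result is
$$\mathsf{Tree}_\sigma(w_1,\dots,w_M)=(w_m+\zeta_m)_{m\in[M]},\qquad \zeta_m\sim\mathcal N(0,h^2\sigma^2I).$$
The $\zeta_m$ are correlated with one another, but independent of the input.

## 3 Private Learning with Delayed Release

### 3.1 Algorithm Description

The algorithm has three parts.

1. An online learner $w$ runs unconstrained FTRL along the schedule. Each record is queried at the average of the iterates from *its own* visits. This combines the per-block averages of [9] with anytime online-to-batch conversion [15, 16].

2. A public correction pulls these averages together. It has the form of the multiplier and penalty terms of consensus ADMM [17].

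3. Each iterate is released twice. During the epoch it is released with large independent noise, which serves as randomized smoothing [11]. After the epoch it is released accurately through the tree, and only this second version enters the stored averages.

The third part keeps the cost of privacy low. In DP-FTRL, later gradients can react to tree noise that is still in use. With noise calibrated to $E$ epochs, the regret analysis of [1] charges at least $\sqrt\mu\,E^{-1/4}$ for this, which falls to $\mu$ only at $E=1/\mu^2$. Here the tree noise is drawn after all gradients of the epoch have been computed. We then lower the smoothing variance by exactly the variance that the tree added, so the expected smoothed loss does not change.

> **Algorithm 1: Private learning with delayed release**
>
> **Parameters:** $\kappa>0$ and $\sigma>0$. Set $\eta=\kappa/n$ and $h=\lceil\log_2M\rceil$. For $1\le e\le E+1$, set $\tau_e^2=\sigma^2\big(M+(E+1-e)h^2\big)$.
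>
> **Initialize** $a^0$, $z^0$, $\bar X^0$ and all $X_i^0$ to zero.
>
> **For** $e=1,\dots,E$:
>
> 1. Set $w_{e,1}=a^{e-1}$.
> 2. For $m=1,\dots,M$:
>    - **Release** $\tilde w_{e,m}=w_{e,m}+\xi_{e,m}$, where $\xi_{e,m}\sim\mathcal N(0,\tau_e^2I)$.
>    - For $i\in B_{e,m}$, let $\theta_i^e=(X_i^{e-1}+\tilde w_{e,m})/e$ and compute
>    $$g_i^e=\mathsf{clip}\big(\nabla\ell(\theta_i^e;d_i)\big)+\nabla\mathrm{dist}(\theta_i^e,\mathcal C),\qquad c_i^e=\kappa\big(e\,\theta_i^e-\bar X^{e-1}-z^{e-1}\big).$$
>    - Set $w_{e,m+1}=w_{e,m}-\eta\sum_{i\in B_{e,m}}(g_i^e+c_i^e)$.
> 3. **Release** $(\hat w_{e,m})_m=\mathsf{Tree}_\sigma(w_{e,1},\dots,w_{e,M})$ and $a^e=w_{e,M+1}+\mathcal N(0,\sigma^2I)$.
> 4. For each $m$ and $i\in B_{e,m}$, set $X_i^e=X_i^{e-1}+\hat w_{e,m}$.
> 5. Set $z^e=\frac1M\sum_m\hat w_{e,m}$ and $\bar X^e=\bar X^{e-1}+z^e$.
>
> **Output** $\hat\theta=\Pi_{\mathcal C}(\bar X^E/E)$.

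Here $\nabla$ is a fixed measurable choice of subgradient, and $\mathsf{clip}$ is the projection onto the unit ball.

**Privacy analysis:** The following theorem is proved in Appendix B.

**Theorem 3.1 (Privacy guarantee).** *Let $\sigma^2=3E\eta^2/(2\rho)$. The transcript of Algorithm 1, including all query points, is $\rho$-zCDP against fully adaptive schedulers. The losses need not be convex or Lipschitz.*

**State:** Unlike DP-FTRL, the algorithm must know in which rounds a record took part. The vector $X_i^e$ is a function of those round numbers and the public releases, so it needs no protection. If the batches are the same in every epoch, then all members of a batch share one vector and one query point.

## 4 Excess Risk Guarantees

The next theorem gives the trade-off for any number $M\le E$ of rounds per epoch. Proofs are in Appendix C.

**Theorem 4.1 (Risk guarantee).** *Let $M\le E$, and set*
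$$\Gamma=\max\left\{\frac8{\sqrt T},\ 2\mu,\ \sqrt{\frac{2(1+h)\mu}{E}}\right\},\qquad\kappa=\frac1{E\Gamma}.$$
*Choose $\sigma$ as in Theorem 3.1. For the losses of Section 1.1, Algorithm 1 has risk at most $20\Gamma$ against every adaptive scheduler. If $p\ge32E^2\ln M$, the same holds against every fully adaptive scheduler.*

Taking about $E$ rounds per epoch gives the main bound.

**Corollary 4.2.** *Let $\rho\le p$. Run Algorithm 1 with $M=\min\{E,n\}$, padding with null records if needed. Against adaptive schedulers, its risk is*
$$O\left(\mu+\frac1E+\sqrt{\frac{\mu\ln(2E)}E}\right)=O\left(\mu+\frac{\ln(2E)}E\right).$$
*If $p\ge32E^2\ln E$, this also holds against fully adaptive schedulers.*

## 5 Lower Bounds

All lower bounds use a fixed scheduler. Proofs are in Appendix D.

### 5.1 DP-FTRL with Arbitrary Noise

Let $\nabla_t$ be the average subgradient of the $t$-th batch at $\theta_t$. Starting from $v_0=0$ and $\theta_1=0$, DP-FTRL with momentum $\gamma$ and regularization $\lambda$ computes
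$$v_t=\gamma v_{t-1}+\sum_{j\le t}\nabla_j+b_t,\qquad\theta_{t+1}=\Pi_{\mathcal C}(-v_t/\lambda).\tag{1}$$
We allow the noise $(b_t)$ to have any joint law that does not depend on the data. This covers tree aggregation with or without restarts of the tree, improved tree estimators, matrix mechanisms [18], and zero noise. The output is $\sum_{t=1}^{T+1}\omega_t\theta_t$ for a fixed probability vector $\omega$. Examples are the last iterate and the average iterate.

**Theorem 5.1 (Lower bound for DP-FTRL).** *There is an absolute constant $c>0$ with the following property. Let $M\ge9$, $0\le\gamma\le1-1/M$ and $\mathcal C=[-1,1]$. For every $\lambda>0$, noise law and $\omega$, there are a data set and a fixed order on which (1) has risk at least $c/\sqrt E$.*

The example embeds in any dimension by taking $\mathcal C$ to be a segment. The momentum $\gamma=0.9$ used in [1] is covered when $M\ge10$.

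### 5.2 All Algorithms

**Theorem 5.2 (General lower bound).** *There is an absolute constant $C_0\ge32$ with the following property. Let $p\ge C_0E^2\ln(nE)$, and let $\mathcal C$ be the unit ball. For every randomized $E$-epoch algorithm, there are a data set, a subgradient oracle and a fixed order on which its risk is at least $\frac1{36(E+1)}$. The algorithm need not be private, and may use batches of size one and observe loss values.*

We combine this with Corollary 4.2 and the standard privacy lower bound.

**Corollary 5.3 (Minimax risk).** *Let $p\ge C_0E^2\ln(nE)$, $\rho\le p/8$ and $\mu\le1$, and let $\mathcal C$ be the unit ball. For each of the three kinds of scheduler, the minimax risk $\mathsf R$ of $\rho$-zCDP algorithms with $E$ epochs satisfies*
$$\Omega\left(\mu+\frac1E\right)\le\mathsf R\le O\left(\mu+\frac1E+\sqrt{\frac{\mu\ln(2E)}E}\right).$$

The two sides differ by a factor $O(\sqrt{\ln(2E)})$. They agree up to a constant unless $\mu E$ lies between $1/\ln(2E)$ and $\ln(2E)$.

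**Comparison with amplified DP-SGD:** Let $\varepsilon\le1$, $\delta\le1/n^2$ and $\rho=\varepsilon^2/(8\ln(1/\delta))$. Assume $\mu\le1$ and $p\ge\sqrt{C_0}\,\varepsilon n$. Every $E\le1/\mu$ is at most $n$, so
$$C_0E^2\ln(nE)\le\frac{2C_0n^2\rho\ln n}{p}\le\frac{C_0\varepsilon^2n^2}{p}\le p.$$
Theorem 5.2 therefore shows that risk $O(\mu)$ needs $\Omega(1/\mu)$ epochs in the worst order. By Corollary 4.2, $O(\ln(2/\mu)/\mu)$ epochs suffice.

Amplified DP-SGD reaches risk $O(\mu)$ with $T\asymp1/\mu^2$ rounds and batches of size $O(n\sqrt{\varepsilon/T})$ [4]. This is the work of $O(\sqrt\varepsilon/\mu)$ epochs. Two conclusions follow in this regime.

- At constant $\varepsilon$, Algorithm 1 matches this guarantee in risk, rounds and batch size, up to logarithms, for every order.
- As $\varepsilon\to0$, every algorithm that works for all orders needs $\Omega(1/\sqrt\varepsilon)$ times as many gradients as DP-SGD. Kairouz et al. asked whether better gradient-sum estimators could narrow their empirical gap at small $\varepsilon$. In the worst case over orders, a gap remains for every algorithm.

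## 6 Conclusion

For convex Lipschitz losses in high dimension, we determined up to a logarithm how many epochs are needed for the optimal private risk in an arbitrary order. Our results concern expected empirical risk, and make no utility claim for non-convex training. Three questions remain open. Is the logarithm in Corollary 4.2 necessary? What is the rate when $p\ll E^2$? Can a private algorithm reach the same rate without knowing the past rounds of each record, when the batches change between epochs?

## A Other Related Work

The closest work on data order is [9], which is non-private. It avoids the $1/E$ barrier by returning a separate model for each block of the cycle, whereas we return one model. The classical incremental subgradient method has rate $1/\sqrt E$ [19]. See [20] for last-iterate bounds and random orders, and [21] for fixed-order lower bounds on smooth strongly convex losses.

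The rate $1/E$ is known without privacy when a visit allows a proximal step or many local subgradient steps [8, 22]. By the parallel lower bound of [10], a method that chooses all queries of an epoch in advance cannot beat $1/\sqrt E$ once $p$ exceeds $E^2$ by polylogarithmic factors.

Faster private methods for non-smooth losses [12, 23] sample the records. The algorithms of [24, 25] combine tree aggregation with averaging or acceleration, for smooth losses and i.i.d. arrivals. Menart and Nikolov [26] give lower bounds on the total number of gradients for private oracles, in a model where the algorithm chooses which records to query.

## B Missing Details from Section 3

*Proof of Theorem 3.1.* Let the two data sets differ in record $j$. Fix the scheduler's coins and the transcript preceding some release in epoch $e$. This fixes $a^{e-1}$, the batches processed so far, their query points $\theta_i^e$, and their corrections $c_i^e$.

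The two runs then have the same $g_i^e$ for $i\ne j$, and their values of $g_j^e$ differ by at most $1$ in norm. So at most one increment $w_{e,m+1}-w_{e,m}$ differs, by at most $\eta$. In particular, every $w_{e,m}$ has sensitivity at most $\eta$.

The $M$ releases $\tilde w_{e,m}$ cost at most $M\eta^2/(2\tau_e^2)\le\eta^2/(2\sigma^2)$ in total. The tree and $a^e$ each cost at most $\eta^2/(2\sigma^2)$. Adaptive composition over the epochs gives $3E\eta^2/(2\sigma^2)=\rho$. The schedule, query points and output are post-processing. ∎

## C Missing Details from Section 4

### C.1 Proof of Theorem 4.1

Let $\theta^*$ minimize $F$ over $\mathcal C$, and write $\operatorname{avg}$ for $\frac1n\sum_i$. Define
$$f_i(\theta)=\ell(\theta;d_i)-\ell(\theta^*;d_i)+\mathrm{dist}(\theta,\mathcal C),\qquad f=\operatorname{avg}f_i.$$
Each $f_i$ is convex and $2$-Lipschitz, with $f_i(\theta^*)=0$. Clipping is inactive, so $g_i^e\in\partial f_i(\theta_i^e)$. Since $F$ is $1$-Lipschitz,
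$$f(\theta)\ge F(\Pi_{\mathcal C}\theta)-F(\theta^*)\ge0\quad\text{for all }\theta.\tag{2}$$

For $i\in B_{e,m}$, write $w_i^e=w_{e,m}$, $\xi_i^e=\xi_{e,m}$ and $\zeta_i^e=\hat w_{e,m}-w_{e,m}$. The tree noise is drawn after the epoch, which gives the following fact.

**(★)** Conditioned on everything before Step 3 of epoch $e$, including the schedule, $\zeta_i^e\sim\mathcal N(0,h^2\sigma^2I)$.

Every vector in the algorithm has norm bounded by an affine function of the norms of finitely many Gaussians. Hence all second moments below are finite.

Let $S=\sqrt p\,\tau_1$. The parameters satisfy
$$\kappa\le1,\qquad Ep\sigma^2\le1,\qquad\kappa S\le1,\qquad\frac{\kappa^2E}M\le\frac1{64}.\tag{3}$$
The first holds because $\Gamma\ge8/\sqrt T\ge8/E$. The second holds because $Ep\sigma^2=\frac32\mu^2/\Gamma^2$. For the third, $M\le E$ gives $S^2\le Ep\sigma^2(1+h)^2$, so $\kappa S\le\sqrt{3/2}\,(1+h)\mu/(E\Gamma^2)\le1$. The fourth holds because $\kappa^2E/M=1/(T\Gamma^2)$.

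We first bound the loss of each record at its own average.

**Lemma C.1.** *For all $i$ and $1\le k\le E$,*
$$\mathbb E\big[k f_i(X_i^k/k)\big]\le3S+\sum_{e\le k}\mathbb E\langle g_i^e,w_i^e-\theta^*\rangle.$$

*Proof.* Let $\Phi_0(x)=2\|x\|$, and let $\Phi_e(x)=ef_i(x/e)$ for $e\ge1$. These functions are convex and $2$-Lipschitz. For any $x,w$, put $y=(x+w)/e$ and take $g\in\partial f_i(y)$. We claim that
$$\Phi_e(x+w)\le\Phi_{e-1}(x)+\langle g,w-\theta^*\rangle.\tag{4}$$
Convexity gives $f_i(y)\le\langle g,y-\theta^*\rangle$. For $e=1$ this implies (4), since $\|g\|\le2$. For $e\ge2$, add to it the inequality
$$(e-1)f_i(y)\le\Phi_{e-1}(x)+\langle g,(e-1)y-x\rangle.$$

Taking $x=X_i^{e-1}+\xi_i^e$ and $w=w_i^e$ in (4) gives
$$\Phi_e(X_i^{e-1}+w_i^e+\xi_i^e)\le\Phi_{e-1}(X_i^{e-1}+\xi_i^e)+\langle g_i^e,w_i^e-\theta^*\rangle.\tag{5}$$

Write $\Phi^{[s]}(x)=\mathbb E_{\xi\sim\mathcal N(0,s^2I)}\Phi(x+\xi)$. Let $\Phi$ be $2$-Lipschitz, and for each $m$ let $x_m$ be determined before $\xi_{e,m}$ is drawn. Put
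$$N_m=\Phi(x_m+\xi_{e,m})-\Phi^{[\tau_e]}(x_m),$$
and let $m(i)$ be the round of record $i$ in epoch $e$.

- For an adaptive scheduler, the event $\{m(i)=m\}$ is also determined before $\xi_{e,m}$ is drawn. So $\mathbb EN_{m(i)}=0$.
- For a fully adaptive scheduler, we use $\pm N_{m(i)}\le\max_m(\pm N_m)$. Gaussian concentration and $p\ge32E^2\ln M$ give
$$|\mathbb EN_{m(i)}|\le2\tau_1\sqrt{2\ln M}\le\frac S{2E}.$$

Apply this to the two sides of (5), with $x_m=X_i^{e-1}+w_{e,m}$ and $x_m=X_i^{e-1}$ respectively. We obtain
$$\mathbb E\,\Phi_e^{[\tau_e]}(X_i^{e-1}+w_i^e)\le\mathbb E\,\Phi_{e-1}^{[\tau_e]}(X_i^{e-1})+\mathbb E\langle g_i^e,w_i^e-\theta^*\rangle+\frac SE.\tag{6}$$

Let $P_e=\mathbb E\,\Phi_e^{[\tau_{e+1}]}(X_i^e)$. We have $X_i^e=X_i^{e-1}+w_i^e+\zeta_i^e$ and $\tau_e^2=\tau_{e+1}^2+h^2\sigma^2$. By (★), the left side of (6) therefore equals $P_e$. The first term on the right is $P_{e-1}$.

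Now sum (6) over $e\le k$. We have $P_0\le2S$, and Jensen's inequality gives $P_k\ge\mathbb E\,\Phi_k(X_i^k)$. ∎

Next we control the disagreement between records. Batches have equal size, so $\bar X^e=\operatorname{avg}X_i^e$. Define
$$\Delta_i^e=X_i^e-\bar X^e,\qquad V_e=\mathbb E\big[\operatorname{avg}\|\Delta_i^e\|^2+\|z^e-\theta^*\|^2\big].$$
Then $\operatorname{avg}\Delta_i^e=0$ and $V_0\le1$.

**Lemma C.2.** *For $1\le e\le E$,*
$$\mathbb E\operatorname{avg}\langle c_i^e,w_i^e-\theta^*\rangle\ge\frac\kappa2(V_e-V_{e-1})-\frac{\kappa S^2}E,$$
$$\mathbb E\operatorname{avg}\|c_i^e\|^2\le\kappa^2\big(4V_e+4V_{e-1}+2S^2\big).$$

*Proof.* Write $c_i^e=\kappa(r_i+\xi_i^e)$, where $r_i=\Delta_i^{e-1}+w_i^e-z^{e-1}$. For every schedule,
$$\operatorname{avg}\langle\xi_i^e,w_i^e-\theta^*\rangle=\frac1M\sum_m\langle\xi_{e,m},w_{e,m}-\theta^*\rangle,$$
and this has mean zero. In the same way, $\mathbb E\operatorname{avg}\|\xi_i^e\|^2=p\tau_e^2\le S^2$.

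Steps 4 and 5 give $\Delta_i^e=\Delta_i^{e-1}+w_i^e+\zeta_i^e-z^e$. Hence
$$r_i+\zeta_i^e=\Delta_i^e+(z^e-z^{e-1}),\qquad w_i^e+\zeta_i^e-\theta^*=(\Delta_i^e-\Delta_i^{e-1})+(z^e-\theta^*).$$
By (★) and $\operatorname{avg}\Delta_i^e=\operatorname{avg}\Delta_i^{e-1}=0$,
$$\begin{aligned}\mathbb E\operatorname{avg}\langle r_i,w_i^e-\theta^*\rangle+ph^2\sigma^2&=\mathbb E\operatorname{avg}\langle r_i+\zeta_i^e,\ w_i^e+\zeta_i^e-\theta^*\rangle\\&=\mathbb E\big[\operatorname{avg}\langle\Delta_i^e,\Delta_i^e-\Delta_i^{e-1}\rangle+\langle z^e-z^{e-1},z^e-\theta^*\rangle\big]\\&\ge\tfrac12(V_e-V_{e-1}).\end{aligned}$$
The last step uses $\langle x,x-y\rangle\ge\frac12(\|x\|^2-\|y\|^2)$. Since $ph^2\sigma^2\le S^2/E$, the first claim follows.

For the second claim, (★) gives
$$\mathbb E\operatorname{avg}\|r_i\|^2\le\mathbb E\operatorname{avg}\|r_i+\zeta_i^e\|^2=\mathbb E\big[\operatorname{avg}\|\Delta_i^e\|^2+\|z^e-z^{e-1}\|^2\big]\le2V_e+2V_{e-1}.$$
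Now use $\|c_i^e\|^2\le2\kappa^2(\|r_i\|^2+\|\xi_i^e\|^2)$. ∎

The third lemma is the usual regret bound for the hidden learner.

**Lemma C.3.** *For $1\le k\le E$,*
$$\sum_{e\le k}\mathbb E\operatorname{avg}\langle g_i^e+c_i^e,w_i^e-\theta^*\rangle\le\frac1\kappa+\frac\kappa{2M}\sum_{e\le k}\mathbb E\operatorname{avg}\|g_i^e+c_i^e\|^2.$$

*Proof.* Let $G=\sum_{i\in B_{e,m}}(g_i^e+c_i^e)$. The update rule gives
$$\langle G,w_{e,m}-\theta^*\rangle=\frac{\|w_{e,m}-\theta^*\|^2-\|w_{e,m+1}-\theta^*\|^2}{2\eta}+\frac\eta2\|G\|^2.$$
By Cauchy–Schwarz, $\|G\|^2\le q\sum_{i\in B_{e,m}}\|g_i^e+c_i^e\|^2$.

The initial squared distance to $\theta^*$ is at most $1$. Between epochs, the expected squared distance grows by $p\sigma^2$. So the telescoping terms sum in expectation to at most $(1+Ep\sigma^2)/(2\eta)\le1/\eta$. Divide by $n$, and use $\eta n=\kappa$ and $\eta q=\kappa/M$. ∎

*Proof of Theorem 4.1.* Let $U=\kappa^2\max_{0\le k\le E}V_k$. By Lemma C.2 and (3),
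$$\mathbb E\operatorname{avg}\|g_i^e+c_i^e\|^2\le8+2(8U+2)=12+16U.$$
Combining the three lemmas gives, for $1\le k\le E$,
$$\mathbb E\operatorname{avg}\big[kf_i(X_i^k/k)\big]+\frac\kappa2V_k\le3S+\frac1\kappa+\frac{\kappa E}{M}(6+8U)+\frac\kappa2+\kappa S^2.$$
Each $f_i$ is $2$-Lipschitz, so the first term on the left is at least
$$k\,\mathbb Ef(\bar X^k/k)-2\sqrt{V_k}\ \ge\ k\,\mathbb Ef(\bar X^k/k)-\frac\kappa4V_k-\frac4\kappa.$$
Substitute this, multiply by $\kappa$, and apply (3):
$$\kappa k\,\mathbb Ef(\bar X^k/k)+\frac{\kappa^2}4V_k\le4+3+1+\frac{6+8U}{64}+\frac12+1\le10+\frac U8.\tag{7}$$

By (2), the first term of (7) is nonnegative. Also $\kappa^2V_0\le1$. Maximizing over $k$ gives $U/4\le10+U/8$, so $U\le80$. Then (7) at $k=E$ gives
$$\mathbb Ef(\bar X^E/E)\le\frac{20}{\kappa E}=20\Gamma.$$
By (2), this bounds the risk of $\hat\theta$. ∎

### C.2 Proof of Corollary 4.2

Suppose $E\le n$, and take $M=E$. Append fewer than $M$ null records to the end of every epoch, so that $M$ divides the total. This does not increase $\mu$, and the original risk is at most twice the padded risk. Now apply Theorem 4.1 with $\sqrt T=E$.

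Suppose $E>n$, and take $M=n$. Since $\rho\le p$, we have $1/\sqrt T\le1/n\le\mu$, and Theorem 4.1 applies again.

In both cases $1+h=O(\ln(2E))$. The second form of the bound follows from the AM–GM inequality. ∎

## D Missing Details from Section 5

### D.1 Proof of Theorem 5.1

Put $y_{t+1}=-v_t/\lambda$. Then $\theta_t=\Pi_{[-1,1]}(y_t)$, $y_1=0$, and
$$y_{t+1}=\gamma y_t-\frac1\lambda\Big(\sum_{j\le t}\nabla_j+b_t\Big).\tag{8}$$
Let $\Lambda=M/(\lambda(1-\gamma))$, the effective step size per epoch. In each case below we run two data sets, marked $+$ and $-$, with the same noise.

**Small steps: $\Lambda\le1/\sqrt E$.** Let $a=1/(2\sqrt E)$, and give every record the loss $\pm a\theta$. By (8),
$$|y_t^+-y_t^-|\le\frac{2aT}{\lambda(1-\gamma)}=2aE\Lambda\le1.$$
Hence $|\hat\theta^+-\hat\theta^-|\le1$. The two excess losses sum to $a(2+\hat\theta^+-\hat\theta^-)\ge a$. So one of the two risks is at least $1/(4\sqrt E)$.

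**Large steps: $\Lambda>1/\sqrt E$.** We use linear losses that cancel over an epoch. They push the two runs apart just when the informative records arrive.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1/3)$ and equals $1$ on $[1/9,2/9]$. Let $C\ge1$ bound $|\psi'|$ and $|\psi''|$, and set $r=1/(4C\sqrt E)$. For $t_0\in\{1,M/2\}$, consider the $M$-periodic sequence
$$o_t=r\sum_{j\in\mathbb Z}\psi\Big(\frac{t-t_0}M-j\Big).$$
Both sequences have $o_0=o_1=0$, and their supports are disjoint. Choose one whose support has $\omega$-weight at most $1/2$. The set $J=\{m\in[M]:o_m=r\}$ has size at least $\lfloor M/9\rfloor\ge M/18$.

Define the $M$-periodic slopes
$$\beta_t=-\lambda\big[(o_{t+1}-o_t)-\gamma(o_t-o_{t-1})\big].$$
They satisfy $\sum_{j\le t}\beta_j=-\lambda(o_{t+1}-\gamma o_t)$, which is zero at $t=M$. Since $1/M\le1-\gamma$,
$$|\beta_t|\le\lambda rC\Big(\frac1{M^2}+\frac{1-\gamma}M\Big)\le\frac{2Cr}\Lambda\le\frac12.$$

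Give every record of batch $m$ the convex $1$-Lipschitz loss
$$\ell_m^\pm(\theta)=\pm\beta_m\theta+\tfrac12\mathbf 1[m\in J]\,|\theta\mp r|,$$
using derivative $0$ for the absolute value at its kink. Then $F^\pm(\theta)=\frac{|J|}{2M}|\theta\mp r|$.

We show by induction that $y_t^+-y_t^-=2o_t$. This holds at $t=1$. Suppose it holds up to time $t$, and let $j\le t$. If the batch of round $j$ lies in $J$, then $y_j^+-r=y_j^-+r$. As $r<1$, the numbers $\theta_j^+-r$ and $\theta_j^-+r$ then have the same sign. So $\nabla_j^+-\nabla_j^-=2\beta_j$ in every round $j\le t$, and (8) gives
$$y_{t+1}^+-y_{t+1}^-=2\gamma o_t+2(o_{t+1}-\gamma o_t)=2o_{t+1}.$$

It follows that $|\hat\theta^+-\hat\theta^-|\le2\sum_t\omega_to_t\le r$. Therefore $|\hat\theta^+-r|+|\hat\theta^-+r|\ge r$, and the two excess losses sum to at least $r/36$. One of the two risks is at least $r/72=1/(288C\sqrt E)$. ∎

### D.2 Proof of Theorem 5.2

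We use the alternating chain of [7, 8, 9]. To hide unseen directions in lower dimension, we replace its constant threshold by a support function. This function is a variant of the wall of Bubeck et al. [10].

**The losses:** Let $K=2E+2$, $s=1/(3K)$ and $a=1/\sqrt K$. Draw $v_1,\dots,v_K$ as a uniformly random orthonormal system in $\mathbb R^p$. For $b\le K$, define
$$\mathcal Y_b=\{y:\|y\|\le1,\ |\langle v_k,y\rangle|\le s\text{ for all }k\le b\},\qquad W_b(\theta)=\max_{y\in\mathcal Y_b}\langle y,\theta\rangle.$$
Let $y_b(\theta)$ be the unique maximizer of least norm. Put $x_0=a$ and $x_k=\langle v_k,\theta\rangle$, and set
$$\psi_k(\theta)=\max\{x_{k-1}-x_k,\ 3sW_K(\theta)\},\qquad k\in[K].$$

The first $\lfloor n/2\rfloor$ records have loss $\frac1{2\sqrt K}\sum_{k\text{ odd}}\psi_k$. The next $\lfloor n/2\rfloor$ have loss $\frac1{2\sqrt K}\sum_{k\text{ even}}\psi_k$. Any remaining record has loss zero. Every epoch uses this order.

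As a subgradient of $\psi_k$, the oracle uses $3s\,y_K(\theta)$ if the second branch attains the maximum. Otherwise it uses $v_{k-1}-v_k$, with $v_0=0$. Terms of equal parity involve disjoint pairs of vectors. So both losses are convex, with Lipschitz constant at most
$$\frac{\sqrt K+3sK/2}{2\sqrt K}\le1.$$

At the unit vector $u=a\sum_kv_k$, all differences $x_{k-1}-x_k$ vanish and $W_K(u)\le aKs$. Hence
$$\sum_k\psi_k(u)\le3s^2K^2a=a/3.\tag{9}$$

**Generic points:** Let $P_b$ be the projection onto the orthogonal complement of $v_1,\dots,v_b$. Call $\theta$ *$b$-generic* if $|\langle v_k,\theta\rangle|\le s\|P_b\theta\|$ for all $k>b$.

**Lemma D.1.** *If $\theta$ is $b$-generic, then $y_K(\theta)=y_b(\theta)$ and $W_K(\theta)=W_b(\theta)\ge\|P_b\theta\|$.*

*Proof.* Let $y=y_b(\theta)$. Replace the component $P_by$ by its projection onto the span of $P_b\theta$. This preserves $\langle y,\theta\rangle$ and membership in $\mathcal Y_b$, and it does not increase the norm. By minimality, $P_by$ is already a multiple of $P_b\theta$.

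Genericity then gives $|\langle v_k,y\rangle|\le s\|P_by\|\le s$ for all $k>b$. So $y\in\mathcal Y_K\subseteq\mathcal Y_b$, which proves both equalities. The inequality holds because $\mathcal Y_b$ contains the unit ball of the range of $P_b$. ∎

**What the algorithm learns:** Number the half-epochs $b=1,\dots,2E$, ignoring the zero record. The loss in half-epoch $b$ contains only terms with $k\equiv b\pmod2$, so it omits $\psi_{b+1}$.

Consider a $b$-generic query. By Lemma D.1, every term with $k\ge b+2$ satisfies $x_{k-1}-x_k\le2sW_K(\theta)$, so it uses its second branch. The terms with $k\le b$ involve only $v_1,\dots,v_b$, $W_b$ and $y_b$. Thus the value and the subgradient are given by a formula in $\theta$ and $v_1,\dots,v_b$ alone.

Now consider a simulated run that answers *every* query of half-epoch $b$ by this formula. Given the algorithm's coins and $v_1,\dots,v_b$, the queries of that half-epoch are fixed. For $b=2E$, so is the output. Each $v_k$ with $k>b$ is then uniform on a unit sphere in dimension $p-b\ge p/2$.

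By a union bound, the probability that some query of some half-epoch $b$ is not $b$-generic, or that the output is not $2E$-generic, is at most
$$2K(nE+1)\exp\big(-p/(36K^2)\big).$$
This is at most $1/2$ when $C_0$ is large enough. Outside this event, induction over the queries shows that the real run equals the simulated run.

**The risk:** On the good event, the output is $2E$-generic. Since $K-1>2E$, it satisfies $x_{K-1}\le sW_K(\hat\theta)$. Bound $\psi_k$ below by its first branch for $k<K$, and by its second branch for $k=K$:
$$\sum_k\psi_k(\hat\theta)\ge a-x_{K-1}+3sW_K(\hat\theta)\ge a.$$
With (9) and $\lfloor n/2\rfloor\ge n/3$, this gives
$$F(\hat\theta)-F(u)\ge\frac1{6\sqrt K}\cdot\frac{2a}3=\frac1{9K}.$$
The excess loss is always nonnegative, so its mean over the coins and the vectors is at least $\frac1{18K}=\frac1{36(E+1)}$. Some fixed choice of $v_1,\dots,v_K$ attains this bound. ∎

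### D.3 Proof of Corollary 5.3

Corollary 4.2 gives the upper bound, and Theorem 5.2 gives the term $1/E$ of the lower bound. The term $\mu$ is standard [2, 5]. We include the argument for our neighboring relation.

Let $k=\min\{n,\lfloor\sqrt{p/(8\rho)}\rfloor\}\ge1$, and draw $v$ uniformly from $\{\pm1/\sqrt p\}^p$. Give $k$ records the loss $-\langle v,\theta\rangle$, and make the others null. Let $\theta'$ be the output on the all-null data set, which is independent of $v$.

By group privacy, for each $v$ the law of $\hat\theta$ has KL divergence at most $k^2\rho\le p/8$ from the law of $\theta'$. The Donsker–Varadhan inequality and Hoeffding's lemma give
$$\frac p2\,\mathbb E\langle v,\hat\theta\rangle\le\frac p8+\ln\mathbb E\exp\Big(\frac p2\langle v,\theta'\rangle\Big)\le\frac p8+\frac p8.$$
So $\mathbb E\langle v,\hat\theta\rangle\le1/2$. The risk, averaged over $v$, is therefore at least $k/(2n)\ge\mu/12$. ∎
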